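# The Square-Root Law for the Empirical Error of Multidimensional Threshold Classifiers in Case of Two Classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** multidimensional threshold, mixture with varying concentrations, weighted empirical process, sharp constant

**2000 Mathematics Subject Classification:** 62G30, 62H30, 60E15, 60F05.

## ABSTRACT

A threshold classifier is fitted to a sample from a mixture with varying concentrations, and its probability of error is estimated from the same sample. The mean absolute error of this estimate is shown to be at most $\sigma_N\sqrt{En+1/4}$, where $n$ is the possibly random number of thresholds and $\sigma_N$ is known. The bound holds for every sample size, and it is asymptotically exact for every pair of continuous components. A distribution-free normal limit with variance $1/12$ is found for the largest deviation. Consistency of the empirical-Bayesian classification (EBC) estimator of growing dimension follows.

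## 1. INTRODUCTION

In a mixture with varying concentrations the class of an observation is hidden, but its probability is known and changes along the sample. Maiboroda [1] estimated the component distributions by weighted empirical distribution functions. Sugakova [2] estimated their densities by kernel methods.

These estimators allow one to learn threshold rules. One threshold suffices when only high values of a marker indicate a disease. Two are needed when low values are dangerous too, and multimodal components may need many. Ivan'ko and Maiboroda [3] studied one threshold. Kubaychuk [4] introduced an EBC-estimator of an $n$-dimensional threshold, which selects roots of an estimated density difference by their empirical error.

In this method the positions of the thresholds, their available number and the order of the classes all come from one sample. *By how much can the empirical error of such a classifier misstate its true error?*

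Let $\sigma_N$ be the Euclidean norm of the weights. Treating the thresholds one at a time, as in [4], gives a bound of order $n\sigma_N$. Chaining gives $C\sigma_N\sqrt n$ with a large or unspecified $C$; see [5,6] for equal weights and [7] for related bounds for several contaminated samples. Sharp results are available for identically distributed data with one or two thresholds [8,9]. For more thresholds, Davies and Kovac [10] calibrate their generalized Kuiper distances by simulation. To our knowledge, the best $C$ has not been found even for an ordinary sample.

We prove the bound $\sigma_N\sqrt{n+1/4}$, and $\sigma_N\sqrt n$ for even $n$. A random dimension may be replaced by its mean. When $n$ grows moderately with $N$, the bound is attained up to an additive $o(\sigma_N)$, whatever the continuous components are.

The proofs use reflection between two barriers, a device from the theory of truncated variation. Łochowski and Miłoś [11] proved limit theorems for the truncated variation of diffusions, and the variance $1/3$ in Lemma 3.2.3 is the one they found. Related counts of oscillations are studied in [12], and a sharp bound for the range of a martingale is given in [13]. A weighted empirical process is not a martingale. The main new step is Lemma 3.1.1, which shows that its drift always acts in the favourable direction, even for weights of both signs.

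## 2. SETTING OF THE PROBLEM

There are two classes with known prior probabilities $p_1,p_2>0$ and unknown continuous distributions $H_1,H_2$. The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has distribution
$$F_j=w_jH_1+(1-w_j)H_2 .$$
The known concentrations $w_j$ may depend on $N$. Let $\bar w$ be their mean, and assume $\Delta_N=N^{-1}\sum_j(w_j-\bar w)^2>0$. The estimators used in [1,4] are
$$\widehat H_s=\frac1N\sum_j a_j^s\delta_{\xi_j},\qquad a_j^1=1+\frac{(1-\bar w)(w_j-\bar w)}{\Delta_N},\qquad a_j^2=1-\frac{\bar w(w_j-\bar w)}{\Delta_N}.$$
They are unbiased and have total mass one. Put $b_j=(p_1a_j^1-p_2a_j^2)/N$ and
$$\sigma_N^2=\sum_jb_j^2=\frac1N\left[(p_1-p_2)^2+\frac{(p_1(1-\bar w)+p_2\bar w)^2}{\Delta_N}\right],\qquad \beta_N=\frac{\max_j|b_j|}{\sigma_N}.$$
The Cauchy–Schwarz inequality and $\Delta_N\le1/4$ give
$$\max(\sigma_N^2,\beta_N^2)\le \frac{5}{4N\Delta_N}.\tag{1}$$

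A *threshold classifier* is a function $g:\mathbb R\to\{1,2\}$ which changes its value at finitely many points $t_1<\dots<t_{n(g)}$. Each threshold may belong to either adjacent interval. Let $G_n=\{g:n(g)\le n\}$; both orders of the classes are allowed. The true and empirical errors are
$$L(g)=p_1H_1\{g=2\}+p_2H_2\{g=1\},\qquad L_N(g)=p_1\widehat H_1\{g=2\}+p_2\widehat H_2\{g=1\}.$$
The signed measure $Z=\sum_jb_j(\delta_{\xi_j}-F_j)$ has total mass zero, and
$$L_N(g)-L(g)=Z\{g=2\}=\frac12\int(-1)^{g}\,dZ.\tag{2}$$
We study this difference and its largest absolute value
$$D_{N,n}=\sup_{g\in G_n}|L_N(g)-L(g)|.$$

## 3. MAIN RESULTS

### 3.1. Inequality for a Finite Sample

Take a grid $-\infty=\tau_0<\dots<\tau_M=+\infty$, and put $I_m=(\tau_{m-1},\tau_m]$ and $d_m=Z(I_m)$. By independence,
$$E\sum_md_m^2\le\sigma_N^2.\tag{3}$$
Let $c>0$, and let $\Pi$ be the projection of $\mathbb R$ onto $[-c,c]$. Starting from $x_0\in[-c,c]$, define
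$$x_m=\Pi(x_{m-1}+d_m),\qquad \rho_m=x_{m-1}+d_m-x_m,\qquad V=\sum_m|\rho_m|.$$
Then $|\rho_m|\le|d_m|$ and $x_m\rho_m=c|\rho_m|$. Squaring $x_{m-1}+d_m=x_m+\rho_m$ and summing, we get
$$2cV+\sum_m\rho_m^2=\sum_md_m^2+2\sum_mx_{m-1}d_m+x_0^2-x_M^2.\tag{4}$$
If $\gamma\in\{-1,1\}^M$ has $n(\gamma)$ sign changes, summation by parts gives
$$\begin{aligned}\sum_m\gamma_md_m&=\sum_m\gamma_m\rho_m+\sum_{m<M}(\gamma_m-\gamma_{m+1})x_m+\gamma_Mx_M-\gamma_1x_0\\&\le V+2c\,n(\gamma)+\gamma_Mx_M-\gamma_1x_0.\end{aligned}\tag{5}$$

**Lemma 3.1.1.** *If $x_0=0$, then $Ex_{m-1}d_m\le0$ for all $m$. The same holds for a suitable random $x_0$ with $x_M=x_0$.*

**Proof.** Fix $m$ and $j$, and condition on all $\xi_i$, $i\ne j$. It suffices to show that $b_jx_{m-1}$, as a function of $\xi_j$, takes its least value on $I_m$. Indeed, then
$$E\,b_jx_{m-1}\big(1\{\xi_j\in I_m\}-F_j(I_m)\big)\le0,$$
and we sum over $j$. Write $d_i=e_i+b_j1\{\xi_j\in I_i\}$, where $e_i$ does not depend on $\xi_j$.

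If $x_0=0$, then $x_{m-1}$ is a nondecreasing function of $d_1,\dots,d_{m-1}$, and the claim follows.

For the second statement, extend $d_i$ and $I_i$ to all integers $i$ with period $M$. Put $\phi_i(x)=\Pi(x+d_i)$ and, following Loynes [14], define
$$x_i=\lim_{l\to\infty}\phi_i\circ\phi_{i-1}\circ\dots\circ\phi_{i-l}(-c).$$
The limit exists by monotonicity in $l$. It is periodic in $i$ and satisfies the recursion. Moreover, $x_{m-1}$ is the limit of the iterates at $-c$ of the nondecreasing map
$$\Phi=\phi_{m+M-1}\circ\dots\circ\phi_m .$$

Let $b_j\ge0$. Since $\Pi(x+b_j)\le\Pi(x)+b_j$,
$$\Pi\big(\Pi(x+e_i+b_j)+e_{i+1}\big)\le\Pi\big(\Pi(x+e_i)+e_{i+1}+b_j\big).$$
So moving $\xi_j$ one step along the list $I_m,\dots,I_{m+M-1}$ can only increase $\Phi$, and hence $x_{m-1}$. For $b_j<0$ these inequalities are reversed. In both cases $b_jx_{m-1}$ is least on $I_m$. ∎

**Theorem 3.1.1.** *For all $N$, $H_1$, $H_2$ and $c>0$,*
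$$E\sup_g\big\{|L_N(g)-L(g)|-c\,n(g)\big\}\le\frac{\sigma_N^2}{4c}+\frac c4,\tag{6}$$
*where the supremum is over all threshold classifiers. Consequently, every threshold classifier $\hat g$ chosen measurably from the data satisfies*
$$E|L_N(\hat g)-L(\hat g)|\le\sigma_N\sqrt{En(\hat g)+1/4}.\tag{7}$$
*If only even dimensions are allowed, the terms $c/4$ and $1/4$ may be omitted.*

**Proof.** The thresholds can be moved to rational points without changing $L_N$ and with an arbitrarily small change of $L$. By monotone convergence, it suffices to prove (6) for thresholds in a finite grid. By (2) and the symmetry $\gamma\mapsto-\gamma$, the supremum is then
$$\max_\gamma\Big\{\frac12\sum_m\gamma_md_m-c\,n(\gamma)\Big\}.$$
Take $x_0=0$. By (4) and (5), this maximum is at most
$$\frac1{4c}\Big(\sum_md_m^2+2\sum_mx_{m-1}d_m\Big)+\frac{|x_M|}2-\frac{x_M^2}{4c}.$$
The last two terms sum to at most $c/4$. So (3) and Lemma 3.1.1 give (6).

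If $n(\gamma)$ is even, then $\gamma_M=\gamma_1$. With the periodic choice of $x_0$, the boundary terms in (4) and (5) vanish, and $c/4$ disappears.

Finally, substitute $\hat g$ in (6) and minimize over $c$ to obtain (7). ∎

**Corollary 3.1.1.** *For all $N$, $n$ and $v>0$,*
$$ED_{N,n}\le\sigma_N\sqrt{n+1/4},\qquad P\big\{D_{N,n}>\sigma_N\big(\sqrt{n+1/4}+v\big)\big\}\le e^{-2v^2}.$$
*For even $n$ the term $1/4$ may be omitted.*

**Proof.** The first bound follows from (6). For even $n$, a classifier of odd dimension in $G_n$ is approximated by adding a remote threshold, so the even version applies.

Changing $\xi_j$ changes $D_{N,n}$ by at most $|b_j|$. McDiarmid's inequality [15] therefore gives
$$P\{\pm(D_{N,n}-ED_{N,n})>v\sigma_N\}\le e^{-2v^2}.\tag{8}$$
This proves the second bound. ∎

**Remark 3.1.1.** The proofs apply to $Z$ with arbitrary real weights and arbitrary continuous $F_j$. In particular, let $P_N$ be the empirical measure of an ordinary sample from a continuous $P$, and let $\mathcal A_q$ be the class of unions of $q$ intervals. Then
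$$E\sup_{A\in\mathcal A_q}|P_N(A)-P(A)|\le\sqrt{2q/N}.$$
The Kuiper distance of order $q$ in [10] is the supremum of $\sum_{i\le q}|P_N(A_i)-P(A_i)|$ over disjoint intervals $A_i$. Apply the even version of (6) separately to the intervals with positive and with negative differences. This bounds the mean distance by $2\sqrt{q/N}$.

**Remark 3.1.2.** The dimension can be chosen by minimizing $L_N(g)+c\,n(g)$. By (6), the minimizer satisfies
$$EL(\hat g)\le\inf_g\{L(g)+c\,n(g)\}+\frac{\sigma_N^2}{4c}+\frac c4 .$$

### 3.2. The Convergence in Distribution of the Largest Deviation

We use the following conditions as $N\to\infty$.

(A). The distributions $H_1,H_2$ are fixed, $n=n_N\to\infty$ and $n\beta_N^2\to0$.

(B). $n\beta_N\to0$.

By (1), the restrictions involving $\beta_N$ hold if $n=o(N\Delta_N)$ and $n=o(\sqrt{N\Delta_N})$, respectively.

From now on $x_0=0$. Put $\chi_0=1$. Let $\chi_m=\operatorname{sign}\rho_m$ if $\rho_m\ne0$, and $\chi_m=\chi_{m-1}$ otherwise. Call $m$ a *switch* if $\chi_m\ne\chi_{m-1}$, and let $r(c)$ be the number of switches. Denote
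$$W_n=\max_{n(\gamma)\le n}\sum_m\gamma_md_m .$$

**Lemma 3.2.1.** *If $c<c'$ and $r(c')+2\le n\le r(c)$, then*
$$|W_n-V(c)-2cn|\le2(c'-c)(r(c)-n)+5c'.$$

**Proof.** By (5), $W_n\le V(c)+2cn+c$.

For the lower bound, let $\gamma_m$ be the sign of the first nonzero number among $\rho_m,\dots,\rho_M$, or $\chi_M$ if there is none. This sequence has $r(c)$ or $r(c)-1$ sign changes. Whenever $\gamma_m\ne\gamma_{m+1}$, we have $\gamma_mx_m=c$. The identity in (5) gives
$$\sum_m\gamma_md_m\ge V(c)+2c\,r(c)-3c .$$

Now consider any sign sequence with $l>n$ changes. It has $l-1$ interior blocks of constant sign. Suppose that $\sum\gamma_md_m>2c'$ on each of them. Let $\rho'_m$ correspond to $c'$. On a block, the sums of $\rho'_m$ and of $d_m$ differ by at most $2c'$. So each interior block contains an index with $\gamma_m\rho'_m>0$. Hence $r(c')\ge l-2\ge n-1$, a contradiction.

Thus reversing the sign of some interior block removes two changes and costs at most $4c'$. Starting from the sequence above, at most $(r(c)-n+1)/2$ such steps leave at most $n$ changes. This proves the lower bound. ∎

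Let $\mathcal F_m$ be generated by the events $\{\xi_j\in I_i\}$, $j\le N$, $i\le m$.

**Lemma 3.2.2.** *Let the weights $b_j$ be arbitrary real numbers. If $\varphi_m$ is $\mathcal F_{m-1}$-measurable and $|\varphi_m|\le1$, then*
$$E\Big|\sum_m\varphi_md_m\Big|\le4\Big(\sum_jb_j^2\Big)^{1/2}.$$

**Proof.** We may assume $\sum_jb_j^2=1$. Put $w_j^1=w_j$, $w_j^2=1-w_j$ and $\omega_s=\sum_jb_j^2w_j^s$, so that $\omega_1+\omega_2=1$. Write $\bar F_j$, $\bar H_s$ for the survival functions. Omitting terms with zero coefficients, we have
$$\alpha_m:=E(d_m\mid\mathcal F_{m-1})=\sum_{s=1}^2U_s(\tau_{m-1})H_s(I_m),\qquad U_s(t)=\sum_jb_jw_j^s\left(\frac{1\{\xi_j>t\}}{\bar F_j(t)}-1\right).$$
Since $\bar F_j\ge w_j^s\bar H_s$,
$$EU_s(t)^2\le\frac{\omega_s}{\bar H_s(t)}.\tag{9}$$
Also
$$\sum_m\frac{H_s(I_m)}{\sqrt{\bar H_s(\tau_{m-1})}}\le\int_0^1\frac{dv}{\sqrt v}=2.\tag{10}$$
Hence $E\sum_m|\alpha_m|\le2(\sqrt{\omega_1}+\sqrt{\omega_2})<3$. By (3), the martingale sum $\sum_m\varphi_m(d_m-\alpha_m)$ has second moment at most one. ∎

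In the remaining proofs of this subsection we divide the weights by $\sigma_N$. Thus $\sum_jb_j^2=1$ and $\max_j|b_j|=\beta:=\beta_N\ge N^{-1/2}$.

Choose the grid so that $(H_1+H_2)(I_m)\le N^{-3}$ for all $m$. With probability at least $1-1/N$, no cell contains two observations. Call this event $\Omega_N$. Since $\sum_j|b_j|\le\sqrt N$, on $\Omega_N$ we have
$$|Z(A)|\le2\beta\ \text{ for intervals }A\subset I_m,\qquad \sum_m\Big|d_m^2-\sum_jb_j^21\{\xi_j\in I_m\}\Big|\le\frac3{N^2}.\tag{11}$$
Put $y_m=x_m/c$ and $J=\sum_my_{m-1}d_m$.

**Lemma 3.2.3.** *Let $H_1,H_2$ be fixed, $c=c_N\to0$ and $\beta/c\to0$. Then*
$$V=\frac1{2c}+J+O_P\Big(c+\frac\beta{c^2}\Big),\qquad 4c^2r(c)=1+O_P\Big(c+\frac\beta c\Big),\qquad J\Rightarrow\mathcal N(0,1/3).$$

**Proof.** *Step 1. The variation.* By Lemma 3.2.2, $J=O_P(1)$. So (4) and (11) give $cV=O_P(1)$. On $\Omega_N$,
$$\sum_m\rho_m^2\le2\beta V=O_P(\beta/c).$$
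Substituting this in (4) gives the first relation.

*Step 2. The number of switches.* Put $z_m=c-\chi_mx_m\in[0,2c]$. The number $z_{m-1}-\chi_{m-1}d_m$ equals $z_m$ if $\rho_m=0$. If $\rho_m\ne0$, then $z_m=0$, and this number equals $2c+|\rho_m|$ at a switch and $-|\rho_m|$ otherwise. Squaring and summing, we obtain
$$4c^2r(c)+4c\sum_{\text{switches}}|\rho_m|+\sum_m\rho_m^2=\sum_md_m^2-2\sum_m\chi_{m-1}z_{m-1}d_m+z_0^2-z_M^2 .$$
The right side is $1+O_P(c)$ by Lemma 3.2.2 and (11). On $\Omega_N$, the second term on the left is at most $2\beta/c$ times the first. The second relation follows.

*Step 3. Averaging.* For $i=3,4$, expand both sides of
$$(y_{m-1}+d_m/c)^i=(y_m+\rho_m/c)^i .$$
Multiply by $c^2$ and sum over $m\le l$, where $l=l_N$ is nonrandom. The terms linear in $d_m$ contribute $O_P(c)$ by Lemma 3.2.2. The terms of degree at least three in $d_m$, or at least two in $\rho_m$, contribute $O_P(\beta/c)$. Therefore
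$$\binom i2\sum_{m\le l}y_{m-1}^{i-2}d_m^2=ic\sum_{m\le l}y_m^{i-1}\rho_m+o_P(1).$$
Recall that $y_m=\operatorname{sign}\rho_m$ when $\rho_m\ne0$. For $i=4$ and $l=M$, the right side is $4cV+o_P(1)=2+o_P(1)$. For $i=3$, the sum on the right is $\sum_{m\le l}d_m-x_l=O_P(1)$. Thus, in probability,
$$\sum_my_{m-1}^2d_m^2\to\frac13,\qquad\sum_{m\le l}y_{m-1}d_m^2\to0.\tag{12}$$

*Step 4. The drift.* We show that $\sum_my_{m-1}\alpha_m\to0$ in probability. For $t\in I_m$ put $y(t)=y_{m-1}$ and $t_*=\tau_{m-1}$. The sum equals $R_1+R_2$, where
$$R_s=\int y(t)U_s(t_*)\,dH_s(t).$$
Passing to subsequences, assume that $\omega_s\to\bar\omega_s$. If $\bar\omega_s=0$, then $E|R_s|\to0$ by (9) and (10). Let $\bar\omega_s>0$.

Put $Q=\sum_jb_j^2F_j=\omega_1H_1+\omega_2H_2$. Apply Lemma 3.2.2 to the weights $b_j^2$, whose norm is at most $\beta$. Together with (11) and (12), it gives $\int_Ay\,dQ\to0$ in probability for every fixed interval $A$.

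The measures $Q$ converge in total variation to $\bar Q=\bar\omega_1H_1+\bar\omega_2H_2$. Since $|y|\le1$ and step functions are dense in $L^1(\bar Q)$, we get $\int y\psi\,d\bar Q\to0$ in probability for all $\psi\in L^1(\bar Q)$. As $H_s\ll\bar Q$,
$$\int_Ay\,dH_s\to0\quad\text{in probability for every interval }A.\tag{13}$$

Fix $\delta\in(0,1)$ and choose $a$ with $\bar H_s(a)=\delta$. By (9), the part of $R_s$ over $t>a$ has mean absolute value at most $2\sqrt\delta$. For $t\le t'\le a$,
$$E\big(U_s(t')-U_s(t)\big)^2=\sum_j(b_jw_j^s)^2\left(\frac1{\bar F_j(t')}-\frac1{\bar F_j(t)}\right)\le\frac{Q((t,t'])}{\delta^2}.$$
Split $(-\infty,a]$ into finitely many fixed intervals $A_i=(a_{i-1},a_i]$ with $(H_1+H_2)(A_i)\le\delta^3$. Replacing $U_s(t_*)$ by $U_s(a_i)$ on each $A_i$ changes $R_s$ by at most $\sqrt\delta+o(1)$ in mean. The remaining sum $\sum_iU_s(a_i)\int_{A_i}y\,dH_s$ tends to zero in probability by (9) and (13). Since $\delta$ is arbitrary, $R_s\to0$ in probability.

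*Step 5. The martingale part.* We have $H_s(I_m)^2\le N^{-3}\bar H_s(\tau_{m-1})$. So (9) and (10) give $E\sum_m\alpha_m^2\le4N^{-3/2}$. By (3), (11) and (12), the martingale differences $X_m=y_{m-1}(d_m-\alpha_m)$ satisfy
$$E\max_mX_m^2\le1,\qquad\max_m|X_m|\xrightarrow{P}0,\qquad\sum_mX_m^2\xrightarrow{P}\frac13 .$$
By McLeish's theorem [16, Theorem 2.3], these three conditions imply $\sum_mX_m\Rightarrow\mathcal N(0,1/3)$. With Step 4, this proves the third relation. ∎

**Theorem 3.2.1.** *Under condition (A), $D_{N,n}/(\sigma_N\sqrt n)\to1$ in probability. Under conditions (A) and (B),*
$$\frac{D_{N,n}}{\sigma_N}-\sqrt n\ \Rightarrow\ \mathcal N\Big(0,\frac1{12}\Big),\qquad \frac{ED_{N,n}}{\sigma_N}-\sqrt n\to0 .$$

**Proof.** Move each threshold to the right end of its cell. By (2) and (11), on $\Omega_N$,
$$0\le 2D_{N,n}/\sigma_N-W_n\le4n\beta .$$
Put
$$\kappa=n^{-1/2}+\beta\sqrt n,\qquad\varepsilon=\kappa^{2/3},\qquad c=\frac{1-\varepsilon}{2\sqrt n},\qquad c'=\frac{1+\varepsilon}{2\sqrt n}.$$
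Under (A), $\kappa\to0$, $\kappa=o(\varepsilon)$ and $n\varepsilon\to\infty$. Lemma 3.2.3 gives
$$r(c)=n(1+2\varepsilon+o_P(\varepsilon)),\qquad r(c')=n(1-2\varepsilon+o_P(\varepsilon)).$$
So Lemma 3.2.1 applies with probability tending to one, and $W_n=V(c)+2cn+O_P(\varepsilon^2\sqrt n)$. Since $1/(2c)+2cn=2\sqrt n+O(\varepsilon^2\sqrt n)$, Lemma 3.2.3 yields
$$\frac{D_{N,n}}{\sigma_N}=\sqrt n+\frac J2+O_P\big(\kappa^{4/3}\sqrt n+n\beta\big).$$

Under (A) the remainder is $o_P(\sqrt n)$. If (B) also holds, then $\kappa\sim n^{-1/2}$ and the remainder is $o_P(1)$. This proves both limit statements for $D_{N,n}$.

Finally, tightness and (8) show that $D_{N,n}/\sigma_N-\sqrt n$ is bounded in $L^2$. Hence its mean tends to zero. ∎

**Remark 3.2.1.** Let $\zeta$ be the standard normal quantile of level $1-\delta$. Under (A) and (B), the intervals
$$L_N(g)\pm\sigma_N\big(\sqrt n+\zeta/\sqrt{12}\big)$$
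cover $L(g)$ simultaneously for all $g\in G_n$ with probability tending to exactly $1-\delta$. No unknown quantity enters their width. The proof works for arbitrary weights, including $b_j=1/N$ with $H_1=H_2$. So the constant in the bound $\sqrt{2q/N}$ of Remark 3.1.1 cannot be lowered.

**Remark 3.2.2.** Condition (B) cannot be weakened to $n\beta_N=O(1)$. Take $p_1=p_2$ and $H_1=H_2$, with half of the concentrations equal to 0 and half equal to 1. The normalized weights are $\pm\beta$, and $2D_{N,n}/\sigma_N=W_n$ on $\Omega_N$.

Let $n\beta\to a>0$. Choose a multiple $c$ of $\beta$ with $|2c+\beta-n^{-1/2}|\le\beta$. Then $\sum_m\rho_m^2=\beta V$ on $\Omega_N$, and (4), (5) give
$$W_n\le\frac{1+2cJ}{2c+\beta}+2cn+c=2\sqrt n-a+J+o_P(1).$$
By Lemma 3.2.3, this excludes a centred normal limit.

### 3.3. EBC-Estimator of Growing Dimension

Assume that $H_s$ have densities $h_s$, and put $u=p_1h_1-p_2h_2$. Let $K$ be a continuous probability density, $K_k(x)=K(x/k)/k$, and
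$$u_N(x)=\sum_jb_jK_k(x-\xi_j),\qquad T_N=\{x:u_N(x)=0\}.$$
Let $\hat g^{EBC}$ be a measurable minimizer of $L_N$ among the classifiers in $G_n$ whose thresholds all lie in $T_N$. This is the joint form of the estimator of [4]. We minimize jointly because the criteria for the coordinates $i$ and $i+2$ in [4] differ only by a constant, so they have the same minimizers.

**Theorem 3.3.1.** *For all $N$, $n$ and $k>0$,*
$$EL(\hat g^{EBC})\le\inf_{G_n}L+3\sigma_N\sqrt{n+1/4}+\|u*K_k-u\|_1 .$$

**Proof.** Write $D=D_{N,n}$ and $B=\|u*K_k-u\|_1$. Define
$$\tilde L_N(g)=\int L_N(g(\cdot+kz))K(z)\,dz=\frac12+\frac12\int(-1)^gu_N\,dx .$$
The class $G_n$ is invariant under shifts, so $|\tilde L_N-E\tilde L_N|\le D$ on $G_n$. Also $|E\tilde L_N-L|\le B/2$.

For each order of the classes, $\tilde L_N$ is continuous on the compact set $-\infty\le t_1\le\dots\le t_n\le+\infty$. So it has a minimizer $\tilde g\in G_n$. After infinite thresholds and coinciding pairs are deleted, each remaining threshold can move in both directions. It is therefore a root of $u_N$, and $L_N(\hat g^{EBC})\le L_N(\tilde g)$. For any fixed $g\in G_n$,
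$$L(\hat g^{EBC})\le L(\tilde g)+2D\le\tilde L_N(\tilde g)+3D+\frac B2\le\tilde L_N(g)+3D+\frac B2 .$$
Take expectations and apply Corollary 3.1.1. ∎

**Corollary 3.3.1.** *Let $k_N\to0$ and $n=o(N\Delta_N)$. If $n\to\infty$, then $EL(\hat g^{EBC})$ tends to the least error of all measurable classifiers. If $n$ is fixed, and the minimizer of $L$ in $G_n$ is unique up to its values at the thresholds and has dimension $n$, then its thresholds and order of classes are estimated consistently.*

**Proof.** We have $\|u*K_{k_N}-u\|_1\to0$, and $n\sigma_N^2\to0$ by (1). The first statement follows because measurable sets are approximated by finite unions of intervals. The second follows from the continuity of $L$ on the compact parameter set above. ∎

Unlike [4, Theorem 3.2.1], this does not require continuous densities, $Nk_N\to\infty$, or a positive limit of $\Delta_N$.

## 4. CONCLUSION

Fitting $n$ thresholds to a mixture sample distorts the empirical error by at most $\sigma_N\sqrt{En+1/4}$ in mean, even when the data determine $n$. For every pair of continuous components, the largest distortion over $G_n$ is equivalent to $\sigma_N\sqrt n$ when $n\to\infty$ and $n=o(N\Delta_N)$. For $n=o(\sqrt{N\Delta_N})$ it has a distribution-free normal limit.

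The best constant for each fixed $n$ remains open. For $n=1$ and $n=2$ our constants are $1.118$ and $1.414$, while the means of the Kolmogorov and Kuiper laws give the lower bounds $0.869$ and $1.253$.

## REFERENCES

1. R.E. Maiboroda, *Ukr. Math. J.* 48 (1996), 618–622.
2. O.V. Sugakova, *Theory Probab. Math. Stat.* 59 (1999), 161–171.
3. Yu.O. Ivan'ko, R.E. Maiboroda, *Theory Probab. Math. Stat.* 74 (2007), 37–47.
4. O. Kubaychuk, EBC-estimator of multidimensional Bayesian threshold in case of two classes, *J. Stat. Theory Appl.* 19 (2020).
5. L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York, NY, USA, 2001.
6. S.-O. Chan, I. Diakonikolas, R.A. Servedio, X. Sun, in: *Proc. 46th ACM Symposium on Theory of Computing*, 2014, pp. 604–613.
7. C. Scott, J. Zhang, arXiv:2006.07330 (2020).
8. P. Massart, *Ann. Probab.* 18 (1990), 1269–1283.
9. N.H. Kuiper, *Proc. K. Ned. Akad. Wet. Ser. A* 63 (1960), 38–47.
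10. P.L. Davies, A. Kovac, *Ann. Stat.* 32 (2004), 1093–1136.
11. R.M. Łochowski, P. Miłoś, *Stoch. Process. Appl.* 123 (2013), 446–474.
12. D. Perez, arXiv:2110.10982 (2021).
13. L.E. Dubins, D. Gilat, I. Meilijson, *Ann. Probab.* 37 (2009), 393–402.
14. R.M. Loynes, *Proc. Camb. Philos. Soc.* 58 (1962), 497–520.
15. C. McDiarmid, in: *Surveys in Combinatorics*, Cambridge University Press, Cambridge, UK, 1989, pp. 148–188.
16. D.L. McLeish, *Ann. Probab.* 2 (1974), 620–628.
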